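\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rot}{\varrho}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{The price of learning in rotting infinitely many-armed bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In rotting bandits with infinitely many arms, regret has been measured against a mean reward of $1$ in every round, which no policy can earn. We determine the minimax regret against the best policy that knows the law of the arms. Each arm has its own nonincreasing curve of mean rewards, drawn from an arbitrary unknown law and observed in Gaussian noise. The curve falls by at most $\rot$ per pull and is exhausted after $H$ pulls. For a horizon $T$ with $\max\{1/\rot,\log^3T\}\lesssim H\le T$, the minimax regret is $\tilde\Theta(\max\{\rot^{1/3}T,\sqrt{HT}\})$. When the first term dominates by a power of $T$, its order up to constants is $T\min\{\rot^{1/3}/\sqrt{\log T},(\log T)^{-3/2}\}$. In particular, optimal play can be learned with no restriction on the speed of rotting, at the exact rate $T/(\log T)^{3/2}$. Our policy knows neither $\rot$ nor the distribution of initial means.
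\end{abstract}

\section{Introduction}

A recommender with a very large catalogue must repeatedly decide when to give up an item that users are tiring of and try an unknown one. Kim, Vojnovi\'c and Yun \cite{KVY22} formalized this as the rotting infinitely many-armed bandit problem. For uniform initial means and a maximum rotting rate $\rot$, they showed that the optimal shortfall from a reward of $1$ per round is $\tilde\Theta(\max\{\rot^{1/3}T,\sqrt T\})$. They contrasted this with finitely many arms, where rotting does not make learning harder \cite{Seznec}.

This shortfall combines two costs. One is the cost of replacing worn-out arms, which is paid even by a policy that knows the law of the arms. The lower bound in \cite{KVY22} is of this kind, since it uses a single known instance. The other is the cost of not knowing that law. The shortfall grows linearly in $T$ when arms rot at a fixed rate, so it does not tell us whether a policy ever learns to play optimally.

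We isolate the second cost. Our benchmark is the Bayes-optimal policy, which knows the joint law of an arm's initial mean and decay but has to pull arms to tell them apart. We make no parametric or tail assumption on this law. We find that a short initial part of an arm's life can carry a great deal of information about its future, and that monotonicity limits both the amount of this information and its value. The balance between the two gives the minimax rate.

\subsection{Summary of our contributions}

Let $H$ bound the useful lifetime of an arm, and put
\[
\psi(\rot,T)=\min\Big\{\frac{\rot^{1/3}}{\sqrt{\log T}},\ \frac1{(\log T)^{3/2}}\Big\}.
\]

We prove the lower bound $\Omega(\max\{\psi(\rot,T)T,\sqrt{HT}\})$ (Theorem~\ref{thm:lb}). A lower bound $\tilde\Omega(\rot^{1/3}T)$ persists when initial means are known to be uniform (Theorem~\ref{thm:unif}). Thus the exponent $1/3$ of \cite{KVY22} also governs the cost of learning, for a different reason.

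We give a policy with regret $\tilde O(\max\{\rot^{1/3}T,\sqrt{HT}\})$. With another setting of its one tuning parameter, its regret is $O(\psi(\rot,T)T)+T^{\alpha}\sqrt{HT}$, for any fixed $\alpha>0$ (Theorem~\ref{thm:ub}). These bounds hold for every distribution of initial means and for all $\rot$ simultaneously.

The factor $1/\sqrt{\log T}$ makes learning cheaper than replacement. When arms rot at a rate of order $\rot\ge T^{-3/5+\alpha}$ and initial means have a bounded density, the shortfall of our policy is $1+o(1)$ times that of the Bayes-optimal policy (Corollary~\ref{cor:bayes}).

\subsection{Related work}

For finitely many rotting arms, regret against the best allocation of pulls was studied in \cite{Heidari,Levine,Seznec}. For infinitely many arms, \cite{KVY24} extended \cite{KVY22} to rotting budgets and to initial means satisfying $\Pp(\mu_1>1-x)\asymp x^\beta$. Suk and Kim \cite{SukKim} removed the need to know the amount of non-stationarity. For $\beta\ge1$ these results give a shortfall of $\tilde O(\rot^{1/(\beta+2)}T+T^{\beta/(\beta+1)})$, using knowledge of $\beta$ and of the top mean. They allow adversarial rotting, which we do not. They do not give vanishing per-round regret against an attainable benchmark at a fixed $\rot$.

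The stationary problem goes back to \cite{Berry,Wang}; see \cite{ChanHu} for asymptotic optimality under regular priors. In that problem cumulative regret cannot in general adapt to an unknown distribution of means \cite{deHeide}, and distribution-free work such as \cite{Pilliat} treats simple regret. Our $\sqrt{HT}$ term quantifies how a finite lifetime removes this obstacle.

With a known law, optimizing a reward rate over rules for leaving an arm is classical \cite{Charnov,Banks,Mortal}. Kilpatrick and El Hady \cite{KE} study a forager that learns a parametric environment with a few patch types. Reward rates are learned online in \cite{Cayci,Neely,Boursier}, where the decisions are restart times or responses to an observed task. Our benchmark may use any function of an arm's noisy history.

Our proofs borrow several tools. These are Page's CUSUM statistic \cite{Page}, moment approximation of Gaussian mixtures \cite{GvdV}, and approximation of a mixture by sampling its components \cite{Wyner,Pisier}. We also use exponential weights with one-sided feedback \cite{Auer,CBGGG}, and a descending search similar to those used in posted pricing \cite{KL}.

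\section{Problem formulation}

Let $0<\rot\le1$ and $1\le H\le T$. A \emph{curve} is a sequence $\mu=(\mu_n)_{n\ge1}$ with
\[
\mu_1\in[0,1],\qquad 0\le\mu_n-\mu_{n+1}\le\rot,\qquad \mu_H\ge-1,\qquad \mu_{H+1}\le0 .
\]
Let $\cP(\rot,H)$ be the set of all laws on curves. Infinitely many arms draw their curves independently from some $P\in\cP(\rot,H)$. The $n$-th pull of an arm returns $X_n=\mu_n+\xi_n$, with independent standard Gaussian noise. In each round a policy pulls a fresh arm or any arm it has pulled before.

Let $J^\pi(P)$ be the expected total reward of policy $\pi$ in $T$ rounds, and let $J^*(P)=\sup_\pi J^\pi(P)$. The regret and the minimax regret are
\[
R^\pi(P)=J^*(P)-J^\pi(P),\qquad R^*(\rot,H,T)=\inf_\pi\sup_{P\in\cP(\rot,H)}R^\pi(P).
\]
The quantity studied in \cite{KVY22} is the \emph{shortfall} $T-J^\pi(P)$. That paper allows sub-Gaussian noise and an arbitrary sequence of decrements indexed by time. Here the noise is Gaussian and the decrements belong to the arms. Both models contain the constant-rate Gaussian instance used in its experiments, for which $H=\lceil1/\rot\rceil$.

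A \emph{rule} is a stopping time $\tau\in\{1,\dots,H\}$ for the rewards of one arm. Its expected \emph{surplus} at level $\lambda$ and its \emph{rate} are
\[
V_\lambda(\tau)=\E\sum_{n\le\tau}(\mu_n-\lambda)=\E\sum_{n\le\tau}(X_n-\lambda),\qquad \lambda(\tau)=\frac{V_0(\tau)}{\E\tau}.
\]
Put $F(\lambda)=\sup_\tau V_\lambda(\tau)$ and $\lambda^*=\sup_\tau\lambda(\tau)\in[0,1]$, so that $F(\lambda^*)=0$.

\begin{lemma}\label{lem:rate}
Let $\lambda\ge0$.
(a) If $N$ is the number of distinct arms that $\pi$ pulls, then $J^\pi\le\lambda T+F(\lambda)\E N$. In particular $J^*\le\lambda^*T$.
(b) If a rule $\tau\le h$ has rate at least $\lambda$, then $J^*\ge\lambda T-h$.
\end{lemma}

Throughout, $\ell=\log T$ and $z=5\sqrt\ell$. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume that $T$ exceeds an absolute constant. Terms $o(\cdot)$ in the proofs refer to $T\to\infty$, uniformly in all other parameters.

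\section{Regret lower bound}

\begin{theorem}\label{thm:lb}
There is an absolute constant $C_0$ such that, if $C_0\max\{1/\rot,\ell^3\}\le H\le T$, then
\[
R^*(\rot,H,T)\ge c\max\{\psi(\rot,T)\,T,\ \sqrt{HT}\}.
\]
\end{theorem}

Taking $H=T$ shows that some bound on the lifetime is necessary for uniformly sublinear regret. The next result shows that the first term does not depend on an irregular distribution of initial means.

\begin{theorem}\label{thm:unif}
Let $\ell^{20}/T\le\rot\le\ell^{-40}$ and $2/\rot\le H\le T$. Every policy has regret at least $\rot^{1/3}T/\ell^7$ for some $P\in\cP(\rot,H)$ under which $\mu_1$ is uniform on $[0,1]$.
\end{theorem}

\begin{proof}[Proof sketch]
Full proofs are in Appendix~\ref{app:lb}. Within a block of about $L$ pulls, a curve can convey one bit by losing $L^{-1/2}$ either early or late. This needs $L\ge\rot^{-2/3}$. Fitting about $\ell$ blocks into a bounded range needs $L\gtrsim\ell^2$. So in $m\asymp\psi^{-2}$ pulls an arm can display one of $T^4$ codewords.

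Let the codeword determine whether the next $m$ means lie about $m^{-1/2}$ above or below the opportunity cost of a pull. An informed policy decodes the word and acts on it. A learner almost never sees a word twice, and loses order $m^{-1/2}$ per round. The opportunity cost is itself determined by the instance, and we fix it by tuning the frequency of the coded arms. The bound $\sqrt{HT}$ comes from uncertainty about the value of arms whose frequency is of order $1/H$.
\end{proof}

\section{Algorithms and regret upper bounds}

For $1\le k\le\ell/2$ define
\[
\eps_k(\rot)=\min\big\{(\rot\sqrt\ell/k^2)^{1/3},\ 2\sqrt\ell/k^2\big\}.
\]

\begin{theorem}\label{thm:ub}
There is a policy $\pi$, depending only on $T,H,k$, such that for all $\rot\in(0,1]$ and $P\in\cP(\rot,H)$,
\[
R^\pi(P)\le\lambda^*T-J^\pi(P)\le C\eps_k(\rot)\,T+\ell^Ce^{Ck}\sqrt{HT}.
\]
The policy never returns to an arm that it has left.
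\end{theorem}

The choice $k=1$ gives $\tilde O(\rot^{1/3}T+\sqrt{HT})$. For fixed $\alpha\in(0,1)$ and large $T$, the choice $k=c\alpha\ell$ gives
\begin{equation}\label{eq:alpha}
R^\pi(P)\le C\alpha^{-2}\psi(\rot,T)\,T+T^{\alpha/2}\sqrt{HT}.
\end{equation}
Since $\psi\ge\rot^{1/3}\ell^{-3/2}$, combining these bounds with Theorem~\ref{thm:lb} gives our main result.

\begin{corollary}
If $C_0\max\{1/\rot,\ell^3\}\le H\le T$, then
\[
R^*(\rot,H,T)=\tilde\Theta\big(\max\{\rot^{1/3}T,\sqrt{HT}\}\big).
\]
If also $\rot^{1/3}T\ge T^\alpha\sqrt{HT}$ for a fixed $\alpha>0$, then, with constants depending only on $\alpha$,
\[
R^*(\rot,H,T)=\Theta\Big(T\min\Big\{\frac{\rot^{1/3}}{\sqrt{\log T}},\ \frac1{(\log T)^{3/2}}\Big\}\Big).
\]
\end{corollary}

The policy has two parts. We first construct a small class of rules that contains a nearly optimal rule for every law. We then learn the best rate in that class.

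\subsection{A small class of nearly optimal rules}

\begin{proposition}\label{prop:class}
Let $1\le k\le\ell/2$ and let $\eps\in[T^{-1/2},1]$ be a power of $2$. There is a set $\Pi_\eps$ of rules, depending only on $T,H,k,\eps$, with $\log|\Pi_\eps|\le\ell^Ce^{Ck}$ and the following property. If $\eps\ge\eps_k(\rot)$ and $P\in\cP(\rot,H)$, then some $\tau\in\Pi_\eps$ has $\lambda(\tau)\ge\lambda^*-C\eps$.
\end{proposition}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:class}. After an arm has been pulled $\eps^{-2}$ times, a CUSUM rule with a growing threshold loses only $O(\eps)$ per pull against an observer who sees the curve. Only the first $\eps^{-2}$ pulls therefore need a rule tailored to $P$. Curves that start far from $\lambda^*$ are accepted or rejected before rotting has much effect, and a few moments summarize them. The other curves fall into $\ell^Ce^{Ck}$ cells of small diameter, and in each cell the mixture can be replaced by a small sample. The errors must be proportional to the time spent on an arm, because rare arms can supply most of the reward.
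\end{proof}

\subsection{An algorithm for learning the best rate}

\begin{proposition}\label{prop:learn}
For every finite nonempty set $\Pi_0$ of rules there is a policy $\pi$, which never returns to an arm, such that for every $P\in\cP(1,H)$,
\[
J^\pi(P)\ge T\max_{\tau\in\Pi_0}\lambda(\tau)-C\ell^5\sqrt{HT(\log|\Pi_0|+\ell)}.
\]
\end{proposition}

We describe the policy here and analyze it in Appendix~\ref{app:learn}. Write $\bar X_n$ for the average of an arm's first $n$ rewards. We use threshold rules like those of \cite{KVY22}, without their correction for rotting:
\[
\theta_u=\min\{n:\bar X_n+z/\sqrt n<u\}\wedge H .
\]
Let $u$ range over the multiples of $2^{-\lceil\log_2T\rceil}$ in $[0,2]$. Add the rules $\tau\equiv1$ and $\tau\equiv H$ to $\Pi_0$, and let $\Pi$ consist of all $\tau$ and $\tau\wedge\theta_u$ with $\tau\in\Pi_0$. Since $\theta_u\wedge\theta_v=\theta_{u\vee v}$, the class $\Pi$ is closed under these truncations. Put
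\[
D=\log|\Pi|+\ell,\quad \gamma=\sqrt{HD/T},\quad \eta=\frac{\gamma}{16zH},\quad B=2\ell^4\sqrt{HTD},
\]
and $\cD=\{2^{-i}:0\le i\le\lceil\log_2\sqrt H\rceil\}$. If $\gamma>\ell^{-3}$, pulling each arm once already satisfies the proposition. Otherwise we run Algorithm~2, which calls Algorithm~1.

\medskip
\noindent\textbf{Algorithm 1: Test$(\lambda)$.}
Give weight $w(\tau)=1$ to each rule in $\Pi^\lambda=\{\tau\wedge\theta_\lambda:\tau\in\Pi\}$. For each fresh arm:
\begin{enumerate}
\item Draw $\theta_{\lambda+\Delta}$ with probability $\gamma\Delta$ for each $\Delta\in\cD$, and $\theta_\lambda$ with probability $\gamma/\sqrt H$. With the remaining probability draw a rule from the distribution $q\propto w$.
\item Follow the drawn rule, making $N$ pulls. For $n\le N$ let $S_n=\sum_{i\le n}(X_i-\lambda)$. Let $p_n$ be the probability that step 1 draws a rule that makes at least $n$ pulls on these rewards.
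\item For $\tau\in\Pi^\lambda$ set $\hat g(\tau)=S_\tau\one\{\tau\le N\}/p_\tau$, clipped to $[-\frac1{2\eta},\frac1{2\eta}]$. Update $w(\tau)\leftarrow w(\tau)/(1-\eta\hat g(\tau))$.
\end{enumerate}

\noindent\textbf{Algorithm 2: Rate search.}
Start with $u=1$ and $j=0$, and repeat until time $T$:
\begin{enumerate}
\item Start a new Test$(\lambda)$ with $\lambda=\max\{u-2^{-j},0\}$. Make the following checks after each arm.
\item If the sum of $X-\lambda$ over this test is below $-B$, the test \emph{fails}. Set $u\leftarrow\lambda$ and go to step 1.
\item Otherwise, if the test has used at least $2^{j+1}B$ pulls, it \emph{passes}. Set $j\leftarrow j+1$ and go to step 1.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Apply Proposition~\ref{prop:learn} to the union of the $O(\ell)$ classes $\Pi_\eps$. If $\eps_k(\rot)>1$ the bound is trivial. Otherwise one of the values $\eps$ lies between $\eps_k(\rot)$ and $2\max\{\eps_k(\rot),T^{-1/2}\}$. Proposition~\ref{prop:class} and Lemma~\ref{lem:rate}(a) give the claim.
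\end{proof}

The upper bound uses $\mu_{H+1}\le0$ only in Lemma~\ref{lem:rate}(a). Without that assumption it holds against every informed policy that pulls each arm at most $H$ times.

\subsection{Asymptotic optimality of the shortfall}

\begin{corollary}\label{cor:bayes}
Fix $K\ge1$ and $\alpha\in(0,3/5)$. Let $\rot\ge T^{-3/5+\alpha}$ and $H=\lceil K/\rot\rceil$. Suppose that under $P\in\cP(\rot,H)$ we have $\Pp(\mu_1>1-x)\le Kx$ for all $x>0$, and $\mu_n-\mu_{n+1}\ge\rot/K$ whenever $\mu_{n+1}>0$. Then the policy in \eqref{eq:alpha} satisfies
\[
T-J^\pi(P)\le\big(1+O_{K,\alpha}(1/\sqrt{\log T})\big)\big(T-J^*(P)\big).
\]
\end{corollary}

\begin{proof}
We have $\E\mu_1\le1-1/(2K)$. Bound the surplus of each pull after the first by its positive part. For $x\in(0,1)$ this gives
\[
F(1-x)\le x-\frac1{2K}+Kx\cdot\frac{Kx^2}{2\rot},
\]
which is negative at $x=\rot^{1/3}/(4K)$. Hence $T-J^*\ge\rot^{1/3}T/(4K)$ by Lemma~\ref{lem:rate}. The first term in \eqref{eq:alpha} is $O(\rot^{1/3}T/\sqrt\ell)$ and the second is $O(\rot^{1/3}T^{1-\alpha/3})$.
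\end{proof}

\section{Conclusion}

We determined the minimax cost of not knowing the law of the arms in rotting infinitely many-armed bandits. The result is tight up to logarithmic factors for $H\gtrsim\max\{1/\rot,\log^3T\}$, and up to constants when rotting dominates by a power of $T$. It is a statistical result: our policy maintains weights on a large class of rules, and we make no claim of computational efficiency. Efficient policies, unknown lifetimes, other noise laws and the logarithmic factors in the $\sqrt{HT}$ term remain open.

\appendix
\section{Appendix}

\subsection{Preliminaries}

We use three standard results.
\begin{itemize}
\item \emph{Monotone entropy} \cite[Theorem 2.7.5]{vdVW}. The monotone vectors in $\mathbb R^m$ with entries in a given interval of length $w$ can be partitioned into at most $\exp(Cw\sqrt m/r)$ sets of Euclidean diameter at most $r$.
\item \emph{Varshamov--Gilbert bound.} There are at least $e^{d/8}$ words in $\{0,1\}^d$ with pairwise Hamming distance at least $d/4$.
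\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever exceeds $t$ with probability at most $1/t$.
\end{itemize}

For one arm, let $\cE$ be the event that $|\xi_n|\le z$ and $|\xi_1+\dots+\xi_n|\le z\sqrt n$ for all $n\le H$. A union bound gives $\Pp(\cE^c)\le T^{-10}$. For $\lambda,\Delta\in[0,1]$ put $S_n=\sum_{i\le n}(X_i-\lambda)$ and $\bar S_n=\sum_{i\le n}(\mu_i-\lambda)$. On $\cE$, for $n\le H$,
\begin{align}
\bar S_n\ge n\Delta&\ \Longrightarrow\ \theta_{\lambda+\Delta}\ge\min\{n+1,H\},\label{T1}\\
n\le\theta_{\lambda+\Delta}&\ \Longrightarrow\ S_n\ge n\Delta-4z\sqrt n,\label{T2}\\
n>\theta_\lambda&\ \Longrightarrow\ \mu_n<\lambda.\label{T3}
\end{align}
The first and third statements follow from monotonicity of $\mu$. For the second, the rule did not stop at $n-1$, and $|X_n-\lambda|\le2z$.

Write $\Pp_u$ for the Gaussian law with mean vector $u$ and identity covariance. If $r=\|u-v\|_2\le1/(4z)$, then for every event $A$,
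\begin{equation}\label{eq:com}
|\Pp_v(A)-\Pp_u(A)|\le4zr\,\Pp_u(A)+T^{-10}.
\end{equation}
Indeed, the log-likelihood ratio is $rY-r^2/2$, where $Y\sim N(0,1)$ under $\Pp_u$ and $Y\sim N(r,1)$ under $\Pp_v$. On $\{|Y|\le z+1\}$ its absolute value is at most $2zr\le1/2$. The complement has probability at most $T^{-10}$ under both laws.

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
(a) Number the arms in the order of their first pull. Fix the policy's random seed and the reward sequences of all arms except one. This determines whether the remaining arm is pulled. If it is, its number of pulls is a stopping time for its own rewards. Pulls after the $H$-th have nonpositive surplus, so its conditional expected surplus is at most $F(\lambda)$. Now sum over the arms.

(b) Apply $\tau$ to fresh arms until at least $T$ pulls have been made. The expected surplus is nonnegative by Wald's identity. The pulls after time $T$ contribute at most $h$.
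\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lb} and \ref{thm:unif}}\label{app:lb}

\textbf{Fixing the opportunity cost.}
Fix $\lambda\in[1/2,1)$ and $x\in(0,1/4]$, with $n_0=\lceil200\ell/x^2\rceil<H$. Surpluses are taken at level $\lambda$, and all curves in this subsection have values in $[0,1]$.

Let $P_0$ be a \emph{background} law, and let $P_0'$ be $P_0$ conditioned on a set of probability $\zeta$. Let $P_1$ be a law of \emph{live} curves. Live curves are bounded by $\lambda+2x$, and their part after pull $n_0$ is independent of their part up to $n_0$. For $q\le\zeta$ we consider the law
\[
P=P_0+q(P_1-P_0').
\]
For a rule $\tau$, let $v_0,v_0',v_1$ be the expected surpluses of $\tau\wedge n_0$ under $P_0,P_0',P_1$. Let $p$ be the probability that $\tau>n_0$ under $P_1$. We assume the following for some $K\ge2$ and $\Gamma$.
\begin{itemize}
\item[(H1)] Every rule has $v_0\le-1/4-x\E_{P_0}(\tau\wedge n_0)$.
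\item[(H2)] Some rule has $v_0\ge-K$ and $p\ge1/K$.
\item[(H3)] Background means are at most $\lambda$ after pull $n_0$. A test based on the first $n_0$ rewards classifies each curve as background or live with error probability at most $T^{-12}$.
\item[(H4)] We have $2K^2/\zeta\le\Gamma\le T$, and every rule has $|v_1-v_0'|\le\Gamma/(16K^2)$.
\end{itemize}
A \emph{continuation} is a stopping time for the rewards after pull $n_0$. Its \emph{value} is its expected surplus on a live arm.

\begin{lemma}\label{lem:tune}
There is $q\le2K^2/\Gamma$, not depending on the live curves after pull $n_0$, with the following properties. In (b) and (c) we assume $1/T\le y\le1$ and $K^2n_0\le h\le H-n_0$.
\begin{itemize}
\item[(a)] Let $0\le y\le1$. If all continuations have value at most $(1+y)\Gamma$, then $F(\lambda)\le2K^2y$. If all have value at most $(1-y)\Gamma$, then $F(\lambda)\le-y/8$.
\item[(b)] If a continuation of at most $h$ pulls has value at least $(1+y)\Gamma$, then $J^*\ge(\lambda+cy\Gamma/h)T-2h$.
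\item[(c)] If a continuation of exactly $h$ pulls has value at least $(1-y)\Gamma$, then $J^*\ge(\lambda-4y\Gamma/h)T-2h$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q$ be the infimum of $-v_0/(v_1-v_0'+\Gamma p)$ over rules with a positive denominator. Denominators are at most $2\Gamma$, and the rule in (H2) has denominator at least $\Gamma/(2K)$. Hence $1/(8\Gamma)\le q\le2K^2/\Gamma\le\zeta$. The function
\[
\Phi(\tau)=v_0+q(v_1-v_0'+\Gamma p)
\]
has supremum $0$. By (H1) and (H4),
\begin{equation}\label{eq:Phi}
\Phi(\tau)\le q\Gamma p-1/8-x\E_{P_0}(\tau\wedge n_0).
\end{equation}

(a) In the two cases, (H3) gives $V_\lambda(\tau)\le\Phi(\tau)\pm yq\Gamma p$. The first claim follows from $\Phi\le0$. The second follows from $\Phi\le\min\{0,q\Gamma p-1/8\}\le y(q\Gamma p-1/8)$.

(b, c) Choose $\tau_0$ with $\Phi(\tau_0)\ge-T^{-10}$. By \eqref{eq:Phi} it satisfies
\[
q\Gamma p\ge1/9,\qquad p\ge1/(18K^2),\qquad \E_{P_0}(\tau_0\wedge n_0)\le q\Gamma p/x.
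\]
Let $\tau$ follow $\tau_0$ up to pull $n_0$. It then uses the given continuation if $\tau_0>n_0$ and the test in (H3) declares the arm live, and otherwise stops.

In (b), $V_\lambda(\tau)\ge yq\Gamma p-T^{-9}\ge yq\Gamma p/2$. Also $\Gamma\le2xh$, so
\[
\E\tau\le q\Gamma p/x+qn_0+qph+T^{-11}\le Cqph.
\]
In (c), $V_\lambda(\tau)\ge-2yq\Gamma p$ and $\E\tau\ge qph/2$. In both cases $\tau\le2h$, and Lemma~\ref{lem:rate}(b) applies. If the rate claimed in (c) is negative, the claim is trivial.
\end{proof}

\textbf{The zero background.}
Take $\lambda=1/2$ and $x=1/4$. Let $P_0=P_0'$ be concentrated on the zero curve, so $\zeta=1$. Let the first $n_0$ live means equal $1/2+a$, where $0<a\le1/2$.

Then (H1) is immediate, and (H3) holds by comparing $\bar X_{n_0}$ with $1/4$. For (H2), stop when $\sum_{i\le n}(X_i-1/4)<0$. This random walk has drift $-1/4$ on a background arm and drift at least $1/4$ on a live arm, so (H2) holds with an absolute constant $K$. Since $|v_1-v_0'|\le n_0$, (H4) holds whenever $\ell^{3/2}\le\Gamma\le T$.

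\medskip
\textbf{The bound $\sqrt{HT}$.}
Use the zero background with $a=1/2$. Let $A\ge3$ and $A'\ge3A$ be integer constants to be chosen, and let $h=\lfloor H/A'\rfloor$. For $C_0$ large enough, $h\ge\max\{1/\rot,\ell^3\}$.

After pull $n_0$, a \emph{long} live arm stays at $1$ for $h$ more pulls, and a \emph{short} one does not. Both then fall at rate $\rot$ to $1/2$, stay there through pull $n_0+Ah$, and fall at rate $\rot$ to $0$. Under $P_\pm$ a live arm is long with probability $1/2\pm s$, where $s\le1/4$.

The descent to $1/2$ has surplus $r\le1/(8\rot)$. Put $\Gamma=h/4+r\in[h/4,h/2]$ and $y=sh/(2\Gamma)\in[s,2s]$. The best continuation has value $(1\pm y)\Gamma$. This value is attained by making exactly $2h$ pulls, and also by making exactly $Ah$ pulls. If $s\ge1/T$, Lemmas~\ref{lem:rate} and \ref{lem:tune} give, for any policy,
\begin{align*}
R^\pi(P_+)&\ge c_1yT-4h-2K^2y\,\E_+N,\\
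R^\pi(P_-)&\ge y\,\E_-N/8-2yT/A-2Ah,
\end{align*}
where $c_1>0$ is absolute.

The divergence between the laws of the types of $T$ arms is at most $CTqs^2\le CTs^2/h$. By Pinsker's inequality, $|\E_+N-\E_-N|\le CTs\sqrt{T/h}$. Therefore
\[
\frac{R^\pi(P_+)}{16K^2}+R^\pi(P_-)\ge yT\Big(\frac{c_1}{16K^2}-\frac2A-Cs\sqrt{T/h}\Big)-3Ah .
\]
Choose $A$ large and $s=c\sqrt{h/T}$ with $c$ small. The right side is then at least $c\sqrt{hT}-3Ah$. Since $h\le T/A'$, choosing $A'$ large gives
\begin{equation}\label{eq:sqrt}
R^*(\rot,H,T)\ge c\sqrt{HT}.
\end{equation}

\textbf{Curves as codewords.}
Let $d=\lceil1400\ell\rceil$, let $L\ge\rot^{-2/3}$ be an integer, and put
\[
m=2dL,\qquad\delta=\frac1{2\sqrt m},\qquad a=\delta+\frac d{\sqrt L}.
\]
Then $\delta/\rot\le\delta L^{3/2}\le m/100$. Fix $T^4$ words in $\{0,1\}^d$ at pairwise distance at least $d/4$. A live arm has a uniformly random word and a sign. It has $\mu_{n_0}=\lambda+a$ and then goes through three stages.

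The \emph{code stage} has $d$ blocks of $2L$ pulls. In each block the mean falls by $L^{-3/2}\le\rot$ on each of the first $L$ pulls if the bit is $0$, and on each of the last $L$ pulls if the bit is $1$. This stage ends at $\lambda+\delta$. The \emph{payoff stage} has $m$ pulls. A positive arm stays at $\lambda+\delta$, and a negative arm falls at rate $\rot$ to $\lambda-\delta$ and stays there. In the last stage the mean falls at rate $\rot$ to $0$.

Each differing bit contributes at least $1/3$ to the squared distance between two code stages. Nearest-neighbour decoding thus recovers the word with error probability at most $T^4e^{-d/96}\le T^{-10}$.

Let $\Gamma_1$ be the mean surplus of the code stage and set $\Gamma=\Gamma_1+\delta m/4$. If $a\le1/2$, then $\sqrt m/8\le\Gamma\le m$. Suppose that the hypotheses of Lemma~\ref{lem:tune} hold, that $K^2n_0\le m$, and that $H\ge3m+\lceil1/\rot\rceil$. We check these conditions below.

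First let $\bar P$ be the law in which the sign is a fair coin independent of the word. Let $M$ be the number of pulls that a continuation makes in the payoff stage. Its surplus after the code stage is at most $\pm\delta M+2\delta^2/\rot$, according to the sign. The two payoff stages are at distance at most $2\delta\sqrt m=1$, so their reward laws are at total variation distance at most $0.4$. Every continuation therefore has value at most
\[
\Gamma_1+0.2\,\delta m+0.02\,\delta m\le\Gamma.
\]
Lemma~\ref{lem:tune}(a) with $y=0$ and Lemma~\ref{lem:rate} give $J^*(\bar P)\le\lambda T$.

Next, for a map $\sigma$ from words to signs, let $P_\sigma$ be the law in which $\sigma$ determines the sign. Suppose that at least $45\%$ of the words are positive. Consider the continuation that decodes the word and takes the payoff stage exactly when the decoded sign is positive. Its value is at least $\Gamma+\delta m/6$. Lemma~\ref{lem:tune}(b) with $h=2m$ gives $J^*(P_\sigma)\ge(\lambda+c\delta)T-4m$.

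Draw $\sigma$ uniformly. The $45\%$ condition fails with probability at most $100T^{-4}$, by Chebyshev's inequality. The words of $T$ arms are distinct except with probability $T^{-2}$, and distinct words have independent fair signs. Hence $\E_\sigma J^\pi(P_\sigma)\le J^\pi(\bar P)+1\le\lambda T+1$ for every policy. It follows that
\begin{equation}\label{eq:code}
\max_\sigma R^\pi(P_\sigma)\ge c\delta T-5m.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Use the zero background and $L=\lceil\max\{\rot^{-2/3},16d^2\}\rceil$. Then $a\le1/2$, $\Gamma\ge\ell^{3/2}$ and $K^2n_0\le m$. Moreover
\[
m\le C\max\{\rot^{-2/3}\ell,\ell^3\}\le C\max\{1/\rot,\ell^3\}.
\]
So $\delta\ge c\psi(\rot,T)$, and the conditions for \eqref{eq:code} hold when $C_0$ is large. As $m\le H\le\sqrt{HT}$, we obtain $R^*\ge c\psi T-5\sqrt{HT}$. Adding a suitable multiple of \eqref{eq:sqrt} proves the theorem.
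\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Take $x=\rot^{1/3}/20$, $\lambda=1-x$ and $L=\lceil\ell^{12}/x^2\rceil$. Then $m\asymp\ell^{13}/x^2$ and $a\le x/2$. Under $P_0$, let $\mu_1$ be uniform and $\mu_n=(\mu_1-\rot(n-1))_+$. Let $P_0'$ condition on $\mu_1\ge1-x/2$, so $\zeta=x/2$. A live arm draws $\mu_1$ as under $P_0'$, falls at rate $\rot$ to $\lambda+a$, and stays there through pull $n_0$. Initial means under $P$ are then uniform for every $q$.

Under $P_0$, the expected surplus of any rule at level $1-2x$ is at most $-1/2+2x+4x^3/\rot\le-1/4$. This is (H1).

For (H2) use $\theta_\lambda$, which has $p\ge1/2$ by \eqref{T1}. On $\cE$, with $n=\theta_\lambda\wedge n_0$, \eqref{T2} gives $\bar S_n\ge-5z\sqrt n$. If $g=\lambda-\mu_1>0$, then also $\bar S_n\le-ng$, so $\bar S_n\ge-25z^2/g$. Thus
\[
v_0\ge-10xz\sqrt{n_0}-\int_x^1\frac{25z^2}g\,dg-1\ge-C\ell^2,
\]
and we may take $K=C\ell^2$.

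From pull $\lceil x^{-2}\rceil$ onwards, background means are at most $\lambda-x$. Live means are at least $\lambda$ up to pull $n_0$. Comparing the average reward between these two pulls with $\lambda-x/2$ gives (H3). Finally, $|v_1-v_0'|\le n_0(2x+\rot n_0)\le C\ell^2/x$ and $\Gamma\ge c\ell^{13/2}/x$, which gives (H4).

We also have $K^2n_0\le m$. The assumptions on $\rot$ give $m=o(1/\rot)$ and $m\le C\rot^{1/3}T\ell^{-7}$. Since $\delta\ge c\rot^{1/3}\ell^{-13/2}$, the result follows from \eqref{eq:code}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:class}}\label{app:class}

Put $m=\min\{\eps^{-2},H\}$ and $w=\eps k^2/\sqrt\ell$. The assumption $\eps\ge\eps_k(\rot)$ implies
\begin{equation}\label{eq:scales}
\mu_1-\mu_m\le\min\{\rot\eps^{-2},2\}\le w\le\eps\ell^{3/2},\qquad \rot\le\eps^3\ell^{9/2}.
\end{equation}
We construct a class for each $\lambda\in\{0,1/T,\dots,1\}$ and take the union. For a given $P$, we analyze the grid point with $\lambda^*-1/T<\lambda\le\lambda^*$, for which $F(\lambda)\ge0$.

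\medskip
\textbf{Step 1: old arms need no prior.}

\begin{lemma}\label{lem:tail}
Suppose $m=\eps^{-2}<H$ and $u\le1$. There is a stopping time $N\le H-m$ for the rewards after pull $m$ such that, for every curve,
\[
\E_\mu\sum_{j\le N}(\mu_{m+j}-u)\ge\sum_{m<n\le H}(\mu_n-u)_+-C\eps\,\E_\mu(m+N).
\]
\end{lemma}

\begin{proof}
For a standard Brownian motion $(B_t)$ let
\[
Z=\sup_{0\le s\le1,\ t\ge s}\{B_s-B_t-(t-s)\}.
\]
We have $0\le Z\le\sup_{s\le1}(B_s+s)+\sup_{t\ge0}(-B_t-t)$, so $a=\E Z+\E Z^3$ is a finite absolute constant. Define $W_j=\sum_{i\le j}(X_{m+i}-u+a\eps)$, with $W_0=0$, and
\[
N=\min\Big\{j:\max_{0\le i\le j}W_i-W_j>\eps(m+j)\Big\}\wedge(H-m).
\]
Put $y_j=\mu_{m+j}-u$, and let $J$ be the number of $j\le H-m$ with $y_j\ge0$.

Fix $j\le J$ and write $\Delta=y_j+a\eps$ and $v=\Delta/\eps$. The first $j$ increments of $W$ have mean at least $\Delta$. Embed the noise in $(B_t)$. If $N<j$, then for some $0\le s\le t$,
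\[
B_s-B_t-\Delta(t-s)>\eps(m+s).
\]
Split the range of $s$ into the intervals $[r/\Delta^2,(r+1)/\Delta^2]$. Brownian scaling gives
\[
\Pp_\mu(N<j)\le\sum_{r\ge0}\Pp(Z>v+r/v)\le\Pp(Z>v)+v\,\E(Z-v)_+\le\frac av .
\]
Consequently
\[
\E_\mu W_{N\wedge J}=\sum_{j\le J}(y_j+a\eps)\Pp_\mu(N\ge j)\ge\sum_{j\le J}y_j.
\]
The rule did not stop before $N$, so $W_N\ge W_{N\wedge J}-\eps(m+N)-2-|\xi_{m+N}|$. By Wald's identity,
\[
\E_\mu|\xi_{m+N}|\le\Big(\E_\mu\sum_{j\le N}\xi_{m+j}^2\Big)^{1/2}=\sqrt{\E_\mu N}\le\eps\,\E_\mu(m+N).
\]
The claim follows from $\eps m\ge1$ and $\E_\mu\sum_{j\le N}y_j=\E_\mu W_N-a\eps\E_\mu N$.
\end{proof}

\textbf{Step 2: reduction to the first $m$ pulls.}
Put $\Delta_0=\eps\ell^4$, so that $w\le\Delta_0/4$. For a curve define
\[
G=\sum_{m<n\le H}(\mu_n-\lambda)_+,\qquad \kappa=\frac{\eps}{2\max\{|\mu_1-\lambda|,\Delta_0\}}.
\]
For a rule $\tau\le m$ define a value and an error allowance by
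\[
U(\tau)=\E\Big[\sum_{n\le\tau}(\mu_n-\lambda)+G\one\{\tau=m\}\Big],\qquad
S(\tau)=\E\big[\eps\tau+\kappa G\one\{\tau=m\}\big]\ge\eps.
\]
Every rule satisfies $V_\lambda(\tau)\le U(\tau\wedge m)$, so $\sup U\ge0$.

Let $\tau^+$ follow $\tau$ and, if $\tau=m<H$, continue as in Lemma~\ref{lem:tail} with $u=\lambda-2\eps$. Since $(\mu_n-u)_+\ge(1+2\kappa)(\mu_n-\lambda)_+$, we obtain $V_u(\tau^+)\ge U(\tau)+2S(\tau)-C\eps\E\tau^+$. Hence
\begin{equation}\label{eq:suff}
U(\tau)+2S(\tau)\ge-2\eps\quad\Longrightarrow\quad\lambda(\tau^+)\ge\lambda^*-C\eps.
\end{equation}

Let $\sigma$ be the first $n\le m$ with $|\bar X_n-\lambda|>w+z/\sqrt n$, or $\infty$ if there is none. Call $\tau\le m$ \emph{decisive} if, on $\{\sigma\le\tau\}$, it equals $\sigma$ when $\bar X_\sigma<\lambda$ and equals $m$ when $\bar X_\sigma>\lambda$. Any rule $\tau\le m$ becomes decisive when modified in this way on $\{\sigma\le\tau\}$.

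On $\cE$, the first case implies that all means from pull $\sigma$ onwards are below $\lambda$. The second implies that all of the first $m$ means are above $\lambda$. So the modification does not decrease the integrand of $U$ on $\cE$, and it lowers $U$ by at most $4T^{-9}$. The supremum of $U$ over decisive rules is therefore at least $-\eps$.

\begin{lemma}\label{lem:approx}
There is a family $\mathcal W$ of bounded functions on decisive rules, depending only on $T,H,k,\eps,\lambda$, with $\log|\mathcal W|\le\ell^Ce^{Ck}$ and the following property. For every $P$ as above, some $W\in\mathcal W$ satisfies $|W-(U+S)|\le S$ on all decisive rules.
\end{lemma}

Given the lemma, choose for each $W$ a decisive rule $\tau_W$ that maximizes $W$ up to $\eps$. For the function $W$ associated with $P$,
\[
U(\tau_W)+2S(\tau_W)\ge W(\tau_W)\ge\sup_{\tau\text{ decisive}}U(\tau)-\eps\ge-2\eps.
\]
By \eqref{eq:suff}, the rules $\tau_W^+$ form the required class. It remains to prove the lemma.

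\medskip
\textbf{Step 3: proof of Lemma~\ref{lem:approx}.}
For $n\le m$ put
\[
b_n=\eps+\kappa G\one\{n=m\},\qquad a_n=\mu_n-\lambda+G\one\{n=m\}+b_n .
\]
Then $|a_n|\le2b_n/\kappa$ and $\sum_n(|a_n|+b_n)\le CT$. We have $U+S=\E_Pf_\mu$ and $S=\E_Ps_\mu$, where
\[
f_\mu(\tau)=\sum_{n\le m}a_n\Pp_\mu(\tau\ge n),\qquad s_\mu(\tau)=\sum_{n\le m}b_n\Pp_\mu(\tau\ge n)\ge\eps\ge T^{-1/2}.
\]

\emph{Curves with $|\mu_1-\lambda|>\Delta_0$.}
Divide these into $O(\ell)$ shells. A shell is specified by the sign of $\mu_1-\lambda$ and the value $\Delta=2^i\Delta_0<1$ for which $\Delta<|\mu_1-\lambda|\le2\Delta$. In a given shell put
\[
n=\min\{m,\lceil(4z/\Delta)^2\rceil\},\qquad A=\{\tau>n\text{ or }\tau=m\},\qquad Y=\tau\one_{A^c}.
\]
Both $A$ and $Y$ depend only on the first $n$ rewards. If $n<m$, then on $\cE$ we have $|\bar X_n-\lambda|>\Delta/2\ge w+z/\sqrt n$, so $\sigma\le n$. Thus for every decisive rule, $A$ coincides with $\{\tau=m\}$ on $\cE$. With $\beta=\sum_{i\le m}a_i$, it follows that
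\[
f_\mu=\E_\mu\sum_{i\le Y}a_i+\beta\,\Pp_\mu(A)+O(T^{-9}),\qquad
s_\mu=\eps\E_\mu Y+\Big(\sum_{i\le m}b_i\Big)\Pp_\mu(A)+O(T^{-9}).
\]

By \eqref{eq:scales} and $\Delta\ge\eps\ell^4$,
\[
\rot n\le C\eps\ell^{-5/2},\qquad z\rot n^{3/2}\le C\kappa\ell^{-3/2}.
\]
So for $i\le Y$, the coefficient $a_i$ differs from $\beta'=\mu_1-\lambda+\eps$ by $o(\eps)$. The first $n$ means are within Euclidean distance $\rot n^{3/2}=o(\kappa/z)$ of the constant vector with value $\vartheta=\mu_1$. Applying \eqref{eq:com} to $A$ and to the events $\{Y\ge i\}$ gives
\begin{equation}\label{eq:far}
|f_\mu-\beta'\E_\vartheta Y-\beta\,\Pp_\vartheta(A)|\le s_\mu/2.
\end{equation}

Let $\vartheta_0$ be an endpoint of the shell and write $\vartheta=\vartheta_0+h/\sqrt n$, so that $|h|\le5z$. Let $Z=\sqrt n(\bar X_n-\vartheta_0)$. For $\varphi\in\{Y,\one_A\}$, the Hermite expansion of the likelihood ratio gives
\[
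\E_\vartheta\varphi=\E_{\vartheta_0}\big[\varphi e^{hZ-h^2/2}\big]=\sum_{j\ge0}\frac{h^j}{\sqrt{j!}}\,c_j(\varphi),\qquad
c_j(\varphi)=\frac{\E_{\vartheta_0}[\varphi\,\mathrm{He}_j(Z)]}{\sqrt{j!}}.
\]
The coefficients depend only on $\tau$ and the shell, and $|c_j|\le T$ by Cauchy--Schwarz. The terms with $j>C\ell$ sum to at most $T^{-10}$.

After this truncation, the contribution of the shell to the approximation \eqref{eq:far} depends on $P$ only through the $O(\ell)$ numbers
\[
\E_P[\beta'h^j/\sqrt{j!}\,;\text{ shell}],\qquad \E_P[\beta h^j/\sqrt{j!}\,;\text{ shell}].
\]
Each is at most $T^C$ in absolute value, because $|h|^j/\sqrt{j!}\le e^{h^2/2}$. Round them to multiples of $T^{-4}$. Over all shells, this description uses $O(\ell^3)$ bits, and truncation and rounding add an error of $o(\eps)$.

\emph{Curves with $|\mu_1-\lambda|\le\Delta_0$.}
Here $\kappa=1/(2\ell^4)$. Round $\mu_1,\dots,\mu_m$ and $G$ down to multiples of $\eps\ell^{-5}$, and call the result $(\tilde\mu,\tilde G)$ the \emph{type} of the curve. Define $\tilde a_n,\tilde b_n,\tilde f,\tilde s$ from the type by the formulas above. We still have $|\tilde a_n|\le2\tilde b_n/\kappa$. Rounding moves each $a_n$ by $o(\eps)$ and moves the mean vector by at most $\ell^{-5}=o(\kappa/z)$. So \eqref{eq:com} gives
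\begin{equation}\label{eq:round}
|\tilde f-f_\mu|\le s_\mu/4,\qquad \tilde s\le2s_\mu.
\end{equation}
The vector $\tilde\mu$ is monotone with entries in a fixed set of $O(\ell^9)$ values. There are therefore at most $\exp(C\ell^{10})$ types.

Partition the types into cells within which $\tilde\mu$ has diameter at most $r=k/\sqrt\ell$ and $\tilde b_m$ varies by a factor of at most $2$. Given $\tilde\mu_1$, the entries of $\tilde\mu$ lie in an interval of length $2w$, and $w\sqrt m/r\le k$. By the monotone entropy bound, $C\ell^{10}e^{Ck}$ cells suffice.

Fix a cell of positive probability, and let $\nu$ be the conditional law of the type in this cell. Put $Q=\E_\nu\Pp_{\tilde\mu}$, $L=d\Pp_{\tilde\mu}/dQ$ and $p=\ell/k\ge2$. By convexity of $t\mapsto t^{1-p}$, every type in the cell satisfies
\[
\int L^p\,dQ\le\E_{\mu'\sim\nu}\exp\big(p(p-1)\|\tilde\mu-\mu'\|_2^2/2\big)\le e^{pk/2}.
\]
Let $\underline b_n$ be the minimum of $\tilde b_n$ over the cell, and let $g_n=\kappa\tilde a_n/(4\underline b_n)\in[-1,1]$. Draw $M=\lceil\ell^{10}e^{23k}\rceil$ independent types from $\nu$ and set
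\[
Z_n=\frac1M\sum_{i\le M}g_n^{(i)}L^{(i)}-\E_\nu[g_nL].
\]
Symmetrization, Khintchine's inequality and Jensen's inequality give
\[
\E\sum_{n\le m}\int|Z_n|^p\,dQ\le T\,(4pe^k/M)^{p/2}.
\]
Since $T^{1/p}=e^k$, some sample satisfies $\|Z_n\|_{L^p(Q)}\le2\ell^{-9/2}e^{-10k}$ for all $n\le m$. By H\"older's inequality, for every event $A$,
\[
\Big|\int_AZ_n\,dQ\Big|\le\|Z_n\|_{L^p(Q)}\,Q(A)^{1-1/p}\le2\ell^{-9/2}\big(Q(A)+T^{-10}\big).
\]
Take $A=\{\tau\ge n\}$, multiply by $4\underline b_n/\kappa$, and sum over $n$. Simultaneously for all $\tau$, the sample average of $\tilde f(\tau)$ differs from $\E_\nu\tilde f(\tau)$ by at most
\[
C\ell^{-1/2}\big(\E_\nu\tilde s(\tau)+T^{-9}\big)\le\E_P[s_\mu(\tau)\mid\text{cell}]/4.
\]

Record this sample for each cell. Also record the probability of each cell, to precision $T^{-3}$ divided by the number of cells. This uses $\ell^Ce^{Ck}$ bits in total, and rounding the probabilities adds an error of $o(\eps)$.

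The recorded moments, samples and probabilities define a function $W$. By \eqref{eq:far}, \eqref{eq:round} and the last display, $|W-(U+S)|\le S/2+o(\eps)\le S$. This proves Lemma~\ref{lem:approx} and Proposition~\ref{prop:class}. \qed

\subsection{Proof of Proposition~\ref{prop:learn}}\label{app:learn}

Assume $\gamma\le\ell^{-3}$ and let $\bar\lambda=\max_{\tau\in\Pi}\lambda(\tau)\in[0,1]$. Condition every arm on its event $\cE$, and write $\E'$ for expectation under this law. The arms remain independent and identically distributed. By Cauchy--Schwarz, $|\E'S_\tau-V_\lambda(\tau)|\le T^{-2}$ for every rule and every $\lambda\in[0,1]$.

\begin{lemma}\label{lem:test}
Under the conditioned law, with probability at least $1-3T^{-3}$, the following hold after every arm that Test$(\lambda)$ completes within the horizon.
\begin{itemize}
\item[(a)] If $\lambda\le\bar\lambda$, the sum of $X-\lambda$ over the test is at least $-B$.
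\item[(b)] The sum of $X-\bar\lambda$ over the test is at most $B$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\tau^\circ$ maximize $\E'S_\tau$ over $\Pi^\lambda$, and put $v=\E'S_{\tau^\circ}+1/T$. By \eqref{T3}, truncation at $\theta_\lambda$ lowers $V_\lambda$ by at most $T^{-9}$. Hence $v\ge0$.

\emph{Second moments.} Let $N_\Delta$ be the number of $n\le H$ with $\mu_n\ge\lambda+\Delta$. For $\Delta\in\cD$, \eqref{T1} and \eqref{T2} give
\begin{equation}\label{eq:harvest}
S_{\theta_{\lambda+\Delta}}\ge\Delta N_\Delta/2-8z^2/\Delta.
\end{equation}
This rule belongs to $\Pi^\lambda$, so $\Delta^2\E'N_\Delta\le2v+16z^2$. Put $\Lambda=\max_{n\le\theta_\lambda}|S_n|$. By \eqref{T2} and a dyadic decomposition of $\sum_n(\mu_n-\lambda)_+$,
\[
\Lambda\le4z\sqrt H+\sum_{\Delta\in\cD}2\Delta N_\Delta.
\]
Since $N_\Delta\le H$, Cauchy--Schwarz yields
\begin{equation}\label{eq:second}
\E'\Lambda^2\le C\ell^2H(v+\ell).
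\end{equation}

\emph{The estimates are not clipped.} Let $n\le\theta_\lambda$, so that $p_n\ge\gamma/\sqrt H$. If $\bar S_n\ge\sqrt H$, choose $\Delta\in\cD$ between $\bar S_n/(2H)$ and $\bar S_n/H$. Then $p_n\ge\gamma\Delta$ by \eqref{T1}. In all cases,
\[
p_n\ge\frac{\gamma}{2H}\max\{\bar S_n,\sqrt H\},\qquad |S_n|\le4z\max\{\bar S_n,\sqrt H\}.
\]
So $\eta|S_n|/p_n\le1/2$. No clipping occurs, and $\hat g(\tau)$ is unbiased for $S_\tau$ given the reward sequence.

\emph{The weight of $\tau^\circ$.} Let $w_t$ be the weights after $t$ arms. The process $e^{\eta t(v-1/T)}/w_t(\tau^\circ)$ is a nonnegative supermartingale. With probability at least $1-T^{-3}$, for all $t$,
\begin{equation}\label{eq:lowerw}
\log w_t(\tau^\circ)\ge\eta t(v-1/T)-3\ell.
\end{equation}

\emph{The total weight.} Let $W_t=\sum_\tau w_t(\tau)$. For the next arm write $Y=S_N$, $A_1=\sum_\tau q(\tau)\hat g(\tau)$ and $A_2=\sum_\tau q(\tau)\hat g(\tau)^2$. For $|s|\le1/2$ we have $(1-s)^{-1}\le1+s+2s^2$ and $e^{-s}\le1-s+s^2$. Together with $A_1^2\le A_2$, this gives
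\[
\frac{W_{t+1}}{W_t}e^{-\eta Y}\le1+\eta(A_1-Y)+C\eta^2(A_2+Y^2).
\]

Take expectations given the past. The threshold rules in step 1 of Algorithm~1 have total probability at most $3\gamma$. By \eqref{eq:harvest} and \eqref{T2},
\[
\E'(A_1-Y)\le3\gamma v+8\gamma z^2|\cD|+4\gamma z\le3\gamma v+C\gamma\ell^2.
\]
Given the reward sequence, put $Q_n=q\{\tau:\tau\ge n\}$. For $n\le\theta_\lambda$ we have $p_n\ge(Q_n+1/T)/2$. Therefore
\[
\sum_\tau\frac{q(\tau)}{p_\tau}\le2\sum_n\frac{Q_n-Q_{n+1}}{Q_n+1/T}\le2\log(1+T).
\]
By \eqref{eq:second}, $\eta\E'(A_2+Y^2)\le C\eta\ell\,\E'\Lambda^2\le C\gamma\ell^{5/2}(v+\ell)$. Since $\gamma\le\ell^{-3}$, the conditional expectation of $(W_{t+1}/W_t)e^{-\eta Y}$ is at most $e^{\eta(v+\gamma\ell^4)}$. By Ville's inequality, with probability at least $1-T^{-3}$, for all $t$,
\[
\log W_t\le\log|\Pi|+3\ell+\eta\sum_{i\le t}Y_i+\eta t(v+\gamma\ell^4).
\]
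Compare this with \eqref{eq:lowerw}. The terms in $v$ cancel, and for $t\le T$ we get
\[
\sum_{i\le t}Y_i\ge-6D/\eta-1-T\gamma\ell^4\ge-B.
\]

(b) For each arm let $Y'=\sum_{n\le N}(X_n-\bar\lambda)$. Every rule used belongs to $\Pi$, so $\E'Y'\le1/T$ given the past. Also $|Y'|\le2zN$. Put $s=1/(4z\sqrt{HT})$, so that $|sY'|\le1/2$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, the process $\exp\sum_{i\le t}(sY_i'-s^2(Y_i')^2-s/T)$ is a supermartingale. With probability at least $1-T^{-3}$, throughout the horizon,
\[
\sum_{i\le t}Y_i'\le3\ell/s+4sz^2HT+1\le B.\qedhere
\]
\end{proof}

There are at most $T$ tests, so the conclusions of the lemma hold for all of them with probability at least $1-3T^{-2}$. We work on this event.

A test fails only if $\lambda>\bar\lambda$. Thus $u\ge\bar\lambda$ throughout, and $u$ is a positive multiple of $2^{-j}$, so $\lambda=u-2^{-j}$. A pass at level $j$ takes at least $2^{j+1}$ pulls. Hence $j\le\log_2T$, and all thresholds used lie on the grid.

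If a test passes after $t\ge2^{j+1}B$ pulls, part (b) gives $(\lambda-\bar\lambda)t\le2B$. Then $u-\bar\lambda\le2\cdot2^{-j}$, so at most four tests fail at level $j+1$. None fails at level $0$. There are therefore $O(\ell)$ tests in total.

A test at level $j$ uses $t\le2^{j+1}B+H$ pulls. Its sum of $X-\lambda$ is at least $-B$ before its last arm, and that arm contributes at least $-2zH$, even if the horizon interrupts it. Hence its sum of $\bar\lambda-X$ is at most
\[
2^{-j}t+B+2zH\le4B.
\]
The total reward is thus at least $\bar\lambda T-CB\ell$.

Removing the conditioning changes the probability of this event by at most $T^{-9}$. The total reward has second moment at most $2T^2$, so by Cauchy--Schwarz the exceptional event affects its expectation by $O(1)$. Finally, $\bar\lambda\ge\max_{\tau\in\Pi_0}\lambda(\tau)$ and $D\le\log|\Pi_0|+C\ell$. This proves the proposition. \qed

\end{document}
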